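# Confidence Sets for Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Dong and Yi showed that, for a one-dimensional unimodal utility, the exponential mechanism can be upgraded to a private interval that contains the optimal output and only near-optimal ones. We study this guarantee in $d$ dimensions, for minimizing a sum of $n$ convex Lipschitz losses with values in $[0,1]$ under $\varepsilon$-differential privacy, $\varepsilon\le1$. The *slack* of a confidence set is the largest excess loss of any of its points. Up to logarithmic factors, and for sufficiently large problem sizes, we determine the optimal worst-case slack in two settings. It is $d\log|\mathcal X|/\varepsilon$ for general convex losses over a finite record universe $\mathcal X$, when $d\ge2$. It is $d^{2-p/2}/\varepsilon$ for $p$-smooth generalized linear models on the unit ball, $1\le p\le2$. Thus for smooth models a confidence set costs about as much as one private near-minimizer, while for least-absolute-deviation regression it costs about $\sqrt d$ times the exponential mechanism's bound. Without convexity, slack of order $\sqrt n$ can be necessary. The upper bounds follow from a stronger result: a private synthetic dataset whose error at every output is a small fraction of that output's *excess* loss, plus an additive term polylogarithmic in $n$. Our mechanisms are not computationally efficient.

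## 1 INTRODUCTION

Many queries ask for the minimizer of a sum of convex losses, one per record. Regression coefficients, geometric medians and minimum $s$–$t$ cuts are examples. Suppose an analyst regresses shipping delay on twenty attributes of an order. A differentially private (DP) mechanism returns one coefficient vector whose loss is close to the minimum. This does not tell her whether a given coefficient is positive in the exact fit, or whether a very different model fits equally well.

Both questions call for a *set* that contains the exact minimizer and contains only near-minimizers. Sun, Dong and Yi [19] formulated this requirement and met it in one dimension. For a well-behaved unimodal utility, every point of their interval satisfies the guarantee of the exponential mechanism (EM), up to constant factors. They observed that applying their mechanisms coordinatewise yields only boxes, and left tighter confidence sets in high dimensions open.

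An interval has two endpoints, so two calls to EM suffice to find it. In higher dimensions a whole boundary must lie between two level sets of a private function, and those level sets can be very close to each other. One could release the loss at every point, but general query release has error of order $\sqrt n$. We show that convexity removes this polynomial dependence on $n$, and we determine the cost that remains.

### 1.1 Our Contributions

Let $L_D(y)$ be the total loss of output $y$ on dataset $D$, and let $E_D(y)=L_D(y)-\min L_D$ be its excess loss. For bounded convex Lipschitz losses, we privately construct a synthetic dataset $\hat D$ such that, with high probability,

$$|L_{\hat D}(y)-L_D(y)|\le\zeta\,E_D(y)+\alpha\qquad\text{for every }y. \tag{1}$$

Here $\zeta\in(0,1/2]$ is a parameter, and $\alpha$ depends only polylogarithmically on $n$. No strong convexity or assumption on the distribution of the data is needed. A sublevel set of $L_{\hat D}$ is then a convex confidence set with slack $O(\alpha)$. Table 1 lists the bounds.

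**Table 1: Slack for Lipschitz losses with values in $[0,1]$, $\varepsilon\le1$.** In every row, EM finds one point with excess loss $\tilde O(d/\varepsilon)$. The lower bounds are worst-case and hold in the parameter ranges of the cited theorems.

| Losses | Upper bound | Lower bound |
|---|---|---|
| Convex, finite universe $\mathcal X$, $d\ge2$ | $\tilde O(d\log\lvert\mathcal X\rvert/\varepsilon)$, Thm 4.2 | $\Omega(d\log\lvert\mathcal X\rvert/\varepsilon)$, Thm 6.3 |
| Convex $p$-smooth generalized linear, unit ball | $\tilde O(d^{2-p/2}/\varepsilon)$, Thm 5.1 | $\Omega(d^{2-p/2}/\varepsilon)$, Thm 6.4 |
| Non-convex, $d=1$, $\lvert\mathcal X\rvert=O(n^2)$ | $\tilde O(\sqrt{n/\varepsilon})$ by [8] | $\Omega(\sqrt{n/\varepsilon})$, Thm 6.5 |

The case $p=2$ includes logistic regression. For this class, (1) describes the entire loss function with $\alpha=\tilde O(d/\varepsilon)$ at constant $\zeta$. Releasing just one near-minimizer already requires excess loss $\Omega(\min\{n,d/\varepsilon\})$ for linear losses [2].

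The main idea concerns what to measure. The excess loss is a small difference of two large sums, so estimating those sums with relative error does not help. We estimate *Jensen gaps* instead. By convexity every record contributes nonnegatively to a gap, so nothing cancels. We prove that relative-error estimates of the gaps determine $L_D$ to the accuracy (1), apart from one affine function. That function has only $d+1$ parameters, and EM can select it.

### 1.2 Confidence Sets and Query Release

The best general approach we know of in earlier work treats the values $L_D(y)$, for $y$ in a net, as counting queries. Private multiplicative weights [10] gives error growing as $\sqrt n$ under approximate DP. Recent work obtains this growth under pure DP [8] (see also [22]), which here yields slack $\tilde O(\sqrt{nd\log|\mathcal X|/\varepsilon})$.

The PREM mechanism of Ghazi et al. [9] answers counting queries with relative error. Its additive term is polylogarithmic under approximate DP and of order $\sqrt n$ under pure DP. Applied to losses, it gives (1) with $\zeta L_D(y)$ in place of $\zeta E_D(y)$. On noisy data $\min L_D=\Theta(n)$, and the best choice of $\zeta$ again gives slack of order $\sqrt n$. Relative-error release is nevertheless an ingredient of our mechanisms, and we prove the version we need in Section 4.1.

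### 1.3 Other Related Work

As in [19], the dataset is fixed and all randomness comes from the mechanism. Humphries et al. [12] improve intervals for the one-dimensional median in this setting. Private confidence regions for population parameters are studied in [3, 17, 21] under statistical regularity assumptions. Asi, Duchi and Talwar [1] privately certify the stability of a minimizer using local curvature. Ullman [20] answers many convex minimization queries, returning one near-minimizer for each. Sources of individual techniques are credited where they are used.

## 2 PRELIMINARIES

### 2.1 Notation

A dataset is $D=(x_1,\dots,x_n)\in\mathcal X^n$, with $n,|\mathcal X|\ge2$. The output domain $\mathcal Y\subset\mathbb R^d$ is compact and convex, with nonempty interior. Each record $x$ has a public continuous loss $\ell_x:\mathcal Y\to[0,1]$, and $L_D=\sum_i\ell_{x_i}$. For a continuous $G$ on $\mathcal Y$ write $\bar G=G-\min G$, so that $E_D=\bar L_D$.

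**Definition 2.1.** The losses are *$\Lambda$-regular*, $\Lambda\ge1$, if they are convex and all $\Lambda$-Lipschitz in a norm whose unit ball contains $\mathcal Y$.

**Definition 2.2.** A mechanism returns a *confidence set with slack $\alpha$* at level $1-\beta$ if, for every $D$, its output $C$ satisfies
$$\arg\min L_D\subseteq C\subseteq\{y:E_D(y)\le\alpha\}$$
with probability at least $1-\beta$. A dataset $\hat D\in\mathcal X^n$ satisfying (1) is a *$(\zeta,\alpha)$-proxy* of $D$.

Throughout, $0<\varepsilon\le1$, $0<\beta,\zeta\le1/2$, and $[m]=\{1,\dots,m\}$. The notation $\tilde O$ hides factors polynomial in $\log(nd\Lambda/\beta)$, and in Section 5 also in the logarithm of the number of labels. We use the standard fact that any subset of a ball of radius $B$ in a $k$-dimensional normed space contains a $\delta$-net of size at most $(1+2B/\delta)^k$.

**Lemma 2.3.** *If $F,G$ are continuous, $\zeta\le1/2$, and $|F-G|\le\zeta\bar G+\alpha$ on $\mathcal Y$, then $|\bar F-\bar G|\le\zeta\bar G+2\alpha$. In particular, $\bar G\le2\bar F+4\alpha$.*

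*Proof.* At a minimizer of $G$ we have $F\le\min G+\alpha$. Everywhere, $F\ge\min G+(1-\zeta)\bar G-\alpha$. Hence $|\min F-\min G|\le\alpha$, and both claims follow. □

**Corollary 2.4.** *Let $\hat D$ be a $(\zeta,\alpha)$-proxy of $D$. For every $t\ge0$, the set $C_t=\{E_{\hat D}\le(1+\zeta)t+2\alpha\}$ satisfies*
$$\{E_D\le t\}\subseteq C_t\subseteq\Big\{E_D\le\frac{(1+\zeta)t+4\alpha}{1-\zeta}\Big\}.$$
*In particular, $C_0$ contains every minimizer and has slack at most $8\alpha$. It is convex if the losses are.*

One proxy therefore brackets all level sets at once. Also, the range of any function $g$ over $C_0$ contains the value of $g$ at each true minimizer. This gives simultaneous confidence intervals for arbitrarily many such functions at no further privacy cost.

### 2.2 Differential Privacy

Datasets are neighbors if they differ in one record. A mechanism is $\varepsilon$-DP if the probability of every event changes by a factor of at most $e^\varepsilon$ between neighbors. We use adaptive composition, post-processing, and group privacy, which bounds the factor by $e^{\varepsilon s}$ when $s$ records differ [6].

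**Lemma 2.5 (EM [16]).** *Let $u(D,\omega)$ be a bounded score on a countable set, changing by at most $\Delta$ between neighbors. Let $\pi$ be public, positive, summable weights. Sampling $\omega$ with probability proportional to $\pi(\omega)e^{\varepsilon u(D,\omega)/(2\Delta)}$ is $\varepsilon$-DP. With $K$ equally weighted candidates, the sampled score is within $(2\Delta/\varepsilon)\log(K/\beta)$ of the maximum with probability at least $1-\beta$.*

## 3 JENSEN GAPS

In this section $\mathcal X$ is finite and the losses are $\Lambda$-regular. For $q=(y,y',\lambda)\in\mathcal Y^2\times[0,1]$, define the *Jensen gap*
$$J_q(G)=\lambda G(y)+(1-\lambda)G(y')-G(\lambda y+(1-\lambda)y').$$
It is linear in $G$ and vanishes on affine functions. By convexity, $J_q(\ell_x)\in[0,1]$.

### 3.1 Gaps Determine the Loss up to an Affine Function

Put $\kappa=\lceil\log_2(d+2)\rceil$. The next lemma converts an error relative to the gaps into an error relative to the excess. Its first step is the Hyers–Ulam theorem on approximately convex functions [13], with a logarithmic constant as in Cholewa [4].

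**Lemma 3.1.** *Let $G,h$ be continuous on $\mathcal Y$ and let $\gamma,a\ge0$. If $|J_q(h)|\le\gamma J_q(G)+a$ for all $q$, then there is an affine function $A$ with*
$$|h-A|\le\gamma\bar G+\kappa a\quad\text{on all of }\mathcal Y.$$

*Proof.* Let $F_\pm=\gamma\bar G\pm h$. Then $J_q(F_\pm)\ge-a$ for all $q$. Splitting a convex combination into two halves and using induction gives
$$F_\pm\Big(\sum_i\lambda_iy_i\Big)\le\sum_i\lambda_iF_\pm(y_i)+ja$$
for every convex combination of at most $2^j$ points.

Let $\check F_\pm(y)$ be the infimum of $\sum_i\lambda_iF_\pm(y_i)$ over all convex combinations equal to $y$. This function is convex. By Carathéodory's theorem in $\mathbb R^{d+1}$, combinations of $d+2$ points suffice. Therefore
$$F_\pm-\kappa a\le\check F_\pm\le F_\pm .$$
Since $F_++F_-=2\gamma\bar G\ge0$, the convex function $\check F_++\kappa a$ dominates the concave function $-\check F_--\kappa a$.

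Separate the strict epigraph of the former from the hypograph of the latter by a hyperplane. Both sets project onto $\mathcal Y$, which has nonempty interior, so the hyperplane is not vertical. It is thus the graph of an affine function $A$ lying between the two functions. Hence
$$h-\gamma\bar G-\kappa a=-F_--\kappa a\le A\le F_++\kappa a=h+\gamma\bar G+\kappa a.\qquad\square$$

### 3.2 Private Proxy from Private Gaps

Let $\delta=1/(n\Lambda)$. Let $\mathcal Q$ consist of the triples with $y,y'$ in a $\delta$-net of $\mathcal Y$ and $\lambda$ in a $\delta$-net of $[0,1]$. We may take $|\mathcal Q|\le(3n\Lambda)^{2d+1}$. Moving $y,y'$ by at most $\delta$ changes $J_q(\ell_x)$ by at most $2\Lambda\delta$. Moving $\lambda$ by at most $\delta$ changes it by at most $(1+2\Lambda)\delta$. So every $q$ has a representative $q^\circ\in\mathcal Q$ with

$$|J_q(L_B)-J_{q^\circ}(L_B)|\le5\qquad\text{for all }B\in\mathcal X^n. \tag{2}$$

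Numbers $(\hat J_q)_{q\in\mathcal Q}$ are *$(\xi,\tau)$-accurate for $B$* if $|\hat J_q-J_q(L_B)|\le\xi J_q(L_B)+\tau$ for all $q\in\mathcal Q$.

Algorithm 1 fits a dataset to private gap estimates and then corrects its loss by an affine function. Linear corrections of a surrogate loss also appear, for smooth losses and without privacy, in distributed inference [14].

> **Algorithm 1: ConvexProxy.**
> **Input:** $D,\varepsilon,\zeta,\tau$, and a gap mechanism $\mathcal G$. Set $\xi=\zeta/24$, $\gamma=\zeta/8$, $a=3\tau+15$.
> 1. $(\hat J_q)\leftarrow\mathcal G(D)$.
> 2. Let $D'$ be the first dataset in $\mathcal X^n$ for which $(\hat J_q)$ is $(\xi,\tau)$-accurate, or a fixed dataset if there is none.
> 3. Let $\mathcal A$ be a smallest $\kappa a$-net, in the supremum norm on $\mathcal Y$, of the affine functions of norm at most $2n+\kappa a$. For $A\in\mathcal A$ and $B\in\mathcal X^n$ put
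> $$H_A=L_{D'}-A,\qquad s(B,A)=\max_{y\in\mathcal Y}\big(|L_B(y)-H_A(y)|-2\gamma\bar H_A(y)\big).$$
> 4. Choose $A\in\mathcal A$ by EM with score $-s(D,A)$ and budget $\varepsilon/2$.
> 5. **Return** the first $\hat D\in\mathcal X^n$ minimizing $s(\cdot,A)$.

**Theorem 3.2.** *Suppose $\mathcal G$ is $(\varepsilon/2)$-DP and, on every input, is $(\zeta/24,\tau)$-accurate with probability at least $1-\beta/2$. Then ConvexProxy is $\varepsilon$-DP. With probability at least $1-\beta$ it returns a $(\zeta,\alpha)$-proxy, where*
$$\alpha=O\Big((\tau+1)\log(2d)+\frac{d\log n+\log(1/\beta)}{\varepsilon}\Big).$$

*Proof.* Only steps 1 and 4 read $D$. Given $D'$, the score in step 4 has sensitivity at most 1. Composition gives privacy.

For utility, suppose the estimates are accurate for $D$. Then step 2 finds a $D'$ for which they are also accurate. For $q\in\mathcal Q$, write $J=J_q(L_D)$ and $J'=J_q(L_{D'})$. Then
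$$|J'-J|\le\xi(J+J')+2\tau\le2\xi J+\xi|J'-J|+2\tau,$$
so $|J'-J|\le3\xi J+3\tau$. By (2), every triple $q$ satisfies
$$|J_q(L_{D'}-L_D)|\le\gamma J_q(L_D)+a.$$

Lemma 3.1 gives an affine $A^*$ with $|L_{D'}-A^*-L_D|\le\gamma E_D+\kappa a$. In particular $|A^*|\le2n+\kappa a$, so some $A^\circ\in\mathcal A$ has
$$|H_{A^\circ}-L_D|\le\gamma E_D+2\kappa a.$$
By Lemma 2.3, $E_D\le2\bar H_{A^\circ}+8\kappa a$. As $\gamma\le1/16$, this yields $s(D,A^\circ)\le3\kappa a$.

We have $|\mathcal A|\le(n+3)^{d+1}$. Except with probability $\beta/2$, step 4 chooses an $A$ with
$$s(D,A)\le c:=3\kappa a+\frac4\varepsilon\log\frac{2|\mathcal A|}{\beta}.$$
Then $s(\hat D,A)\le c$ as well, so both $L_D$ and $L_{\hat D}$ are within $2\gamma\bar H_A+c$ of $H_A$. Lemma 2.3 gives $\bar H_A\le2E_D+4c$. Therefore
$$|L_{\hat D}-L_D|\le4\gamma\bar H_A+2c\le\zeta E_D+3c.\qquad\square$$

## 4 GENERAL CONVEX LOSSES

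### 4.1 Releasing Nonnegative Queries

We need a pure-DP counterpart of PREM [9]. For use in Section 5, we allow each record to be represented by a density.

Let $(Z,\mu)$ be a probability space and $R\ge0$. Each record $x$ has a public measurable function $\rho_x:Z\to[0,e^R]$ with $\int\rho_x\,d\mu\le1$. Let $\mathcal F$ be a finite family of measurable functions $Z\to[0,1]$, and write $f(D)=\sum_i\int f\rho_{x_i}\,d\mu$.

Algorithm 2 calls EM once, over all finite sequences of multiplicative updates. Such updates go back to [10], and distributions over their transcripts are used for pure DP in [8, 22].

> **Algorithm 2: RelativeRelease.**
> **Input:** $D,\varepsilon,\xi$. Set $U=1+ne^R$, $s=\xi/2$, $h=1+\sum_i\rho_{x_i}$.
> 1. For each finite word $\omega$ over the alphabet $\mathcal F\times\{\pm1\}$, define a public function $\nu_\omega:Z\to[1,U]$. The empty word has $\nu=1$. Appending $(f,\sigma)$ multiplies $\nu$ by $e^{\sigma sf}$ and clips it pointwise to $[1,U]$.
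> 2. Let $u(D,\omega)=\int(h\log\nu_\omega-\nu_\omega)\,d\mu$.
> 3. Sample $\omega$ with probability proportional to $(4|\mathcal F|)^{-|\omega|}\exp\big(\varepsilon u(D,\omega)/(2\log U)\big)$.
> 4. **Return** $\hat f=\int f\nu_\omega\,d\mu$ for every $f\in\mathcal F$.

**Lemma 4.1.** *For $0<\xi\le1$, RelativeRelease is $\varepsilon$-DP. With probability at least $1-\beta$, every $f\in\mathcal F$ satisfies*
$$|\hat f-f(D)|\le\xi f(D)+O\Big(\frac{(R+\log n)\log(|\mathcal F|/\beta)}{\varepsilon\xi}\Big).$$

*Proof.* The weights $(4|\mathcal F|)^{-|\omega|}$ sum to 2, and the score is bounded. Each record contributes a number in $[0,\log U]$ to the score. Lemma 2.5 gives privacy.

For utility, put $\tau_0=\frac{2\log U}{\varepsilon s}\log\frac{4|\mathcal F|}\beta$. Call $\omega$ *bad* if some letter $(f,\sigma)$ satisfies
$$\sigma\int f(h-\nu_\omega)\,d\mu>s\int f\nu_\omega\,d\mu+\tau_0.$$
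Let $\omega^+$ be $\omega$ followed by the first such letter.

The function $t\mapsto h\log t-t$ increases up to $t=h$ and decreases afterwards. Since $h\in[1,U]$, clipping cannot lower the score. Using $e^t\le1+t+t^2$ for $|t|\le1$, and $f^2\le f$, we get
$$u(D,\omega^+)-u(D,\omega)\ge s\sigma\int f(h-\nu_\omega)\,d\mu-s^2\int f\nu_\omega\,d\mu>s\tau_0.$$
By the choice of $\tau_0$, this implies $\Pr[\omega]\le\beta\Pr[\omega^+]$. The map $\omega\mapsto\omega^+$ is injective, so the bad words have total probability at most $\beta$.

If $\omega$ is not bad, then $|\hat f-\int fh\,d\mu|\le s\hat f+\tau_0$ for all $f$. As $s\le1/2$, this gives $|\hat f-\int fh\,d\mu|\le2s\int fh\,d\mu+2\tau_0$. Finally $0\le\int fh\,d\mu-f(D)\le1$, so $|\hat f-f(D)|\le\xi f(D)+2\tau_0+2$. □

### 4.2 Private Confidence Set for Convex Losses

**Theorem 4.2.** *For any $\Lambda$-regular losses on a finite universe $\mathcal X$, there is an $\varepsilon$-DP mechanism that, with probability at least $1-\beta$, returns a $(\zeta,\alpha)$-proxy with*
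$$\alpha=O\Big(\frac{\log(2d)\,\log(n|\mathcal X|)\,\big(d\log(n\Lambda)+\log(1/\beta)\big)}{\varepsilon\zeta}\Big).$$
*In particular, there is an $\varepsilon$-DP convex confidence set with slack $\tilde O(d\log|\mathcal X|/\varepsilon)$.*

*Proof.* Take $Z=\mathcal X$ with the uniform measure, $\rho_x=|\mathcal X|\mathbf 1_{\{x\}}$, and $R=\log|\mathcal X|$. We call this the *exact representation*. Apply Lemma 4.1 to the functions $x\mapsto J_q(\ell_x)$, $q\in\mathcal Q$, with parameters $\varepsilon/2$, $\beta/2$ and $\xi=\zeta/24$. Use the result as $\mathcal G$ in Theorem 3.2. For the last claim, set $\zeta=1/2$ and apply Corollary 2.4. □

### 4.3 Minimum $s$–$t$ Cuts

Let the records be the $n$ edges of a multigraph $G$ on a public vertex set $V$, $|V|\ge3$, with fixed terminals $s,t$. Let $\mathrm{OPT}(G)$ be the value of a minimum $s$–$t$ cut.

**Corollary 4.3.** *There is an $\varepsilon$-DP mechanism returning a multigraph $\hat G$ such that, with probability at least $1-\beta$, every $s$–$t$ cut $S$ satisfies*
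$$|\mathrm{cut}_{\hat G}(S)-\mathrm{cut}_G(S)|\le\zeta\big(\mathrm{cut}_G(S)-\mathrm{OPT}(G)\big)+\tilde O\big(|V|/(\varepsilon\zeta)\big).$$

*Proof.* Let $\mathcal Y=[0,1]^{V\setminus\{s,t\}}$, set $y_s=1$ and $y_t=0$, and give edge $uv$ the loss $|y_u-y_v|$. These losses are 2-regular in the maximum norm, and $|\mathcal X|\le|V|^2$. At a 0/1 point, $L_G$ is the cut value. In general $L_G(y)=\int_0^1\mathrm{cut}_G(\{v:y_v>r\})\,dr$, so $\min L_G=\mathrm{OPT}(G)$. Apply Theorem 4.2. □

For comparison, under edge addition and removal, a single cut can be released with excess $O(|V|/\varepsilon)$, and $\Omega(|V|)$ is necessary [5]. Corollary 4.3 describes all near-minimum cuts within logarithmic factors of that upper bound. The multiplicative error of existing synthetic graphs with near-linear additive error, such as [7], applies to the whole cut value, although [7] has the advantage of polynomial running time.

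## 5 GENERALIZED LINEAR MODELS

Now a record is $x=(v,b)$, with $v$ in the Euclidean unit ball of $\mathbb R^d$ and $b$ in a finite label set $\mathcal B$. The domain $\mathcal Y$ lies in the unit ball, and
$$\ell_x(y)=\phi_b(\langle v,y\rangle),$$
where $\phi_b:[-1,1]\to[0,1]$ is convex. For $1\le p\le2$, the model is *$p$-smooth* if each $\phi_b$ has a choice of subgradients with
$$|\phi_b'|\le1,\qquad|\phi_b'(s)-\phi_b'(t)|\le2|s-t|^{p-1}\quad(s\ne t).$$
Every 1-Lipschitz model is 1-smooth. After scaling by constants, logistic regression and least squares are 2-smooth, and $\ell_p$ regression is $p$-smooth. For regression, real labels in $[-1,1]$ can be rounded to multiples of $1/n$ at additive cost $O(1)$.

Discretizing the features and applying Theorem 4.2 gives slack $\tilde O(d^2/\varepsilon)$. The optimal exponent is smaller.

**Theorem 5.1.** *For every $p$-smooth generalized linear model, there is an $\varepsilon$-DP mechanism that, with probability at least $1-\beta$, returns a $(\zeta,\alpha)$-proxy with*
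$$\alpha=\tilde O\Big(\frac{d^{2-p/2}}{\varepsilon\,\zeta^{1+p}}\Big).$$
*In particular, there is an $\varepsilon$-DP convex confidence set with slack $\tilde O(d^{2-p/2}/\varepsilon)$.*

We split each gap into dyadic layers. Large layers tolerate Gaussian blurring of the features, and blurring makes the parameter $R$ of Lemma 4.1 independent of $d$. Small layers use the exact representation, but carry little weight. The blurring idea comes from PAC-Bayesian margin bounds [15]. The next lemma is a form of the self-bounding property of nonnegative smooth functions [18].

Extend $\phi_b$ to $\mathbb R$ affinely, with slopes $\phi_b'(\pm1)$. For all real $s,t$,

$$0\le\phi_b(t)-\phi_b(s)-\phi_b'(s)(t-s)\le2|t-s|^p. \tag{3}$$

Define $\Psi_{b,\lambda}(s,t)=\lambda\phi_b(s)+(1-\lambda)\phi_b(t)-\phi_b(\lambda s+(1-\lambda)t)$, which is nonnegative on $\mathbb R^2$.

**Lemma 5.2.** *For $\Psi=\Psi_{b,\lambda}$, $0<\eta\le1$, and $w,e\in\mathbb R^2$,*
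$$|\Psi(w+e)-\Psi(w)|\le\eta\Psi(w)+4\eta^{1-p}\|e\|_\infty^p.$$

*Proof.* Applying (3) to the three terms of $\Psi$ gives a linear form $P$, depending on $w$, such that $|\Psi(w+e)-\Psi(w)-P(e)|\le2\|e\|_\infty^p$ for all $e$. Since $\Psi(w\pm e/\eta)\ge0$, we obtain $|P(e)|\le\eta\Psi(w)+2\eta^{1-p}\|e\|_\infty^p$. Add the two bounds. □

*Proof of Theorem 5.1.* Round each feature vector to a $(1/n)$-net of the unit ball. This changes $L_D$ by at most 1 and $E_D$ by at most 2. So we may assume $\log|\mathcal X|\le d\log(3n)+\log|\mathcal B|$ and $\Lambda=1$. By Theorem 3.2, it suffices to construct the gap mechanism.

*Layers.* Let $\eta=\zeta/264$ and $m=\lceil\log_2n\rceil$. For $j\in[m]$, put
$$t_j=2^{-j},\qquad T_j(u)=\min\{(u-t_j)_+,\,t_j\}.$$
For $u\in[0,1]$ we have $0\le u-\sum_jT_j(u)\le1/n$. For $q=(y,y',\lambda)\in\mathcal Q$, define on $\mathbb R^d\times\mathcal B$ the $[0,1]$-valued function
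$$f_{q,j}(z,b)=T_j\big(\Psi_{b,\lambda}(\langle z,y\rangle,\langle z,y'\rangle)\big)/t_j.$$

*Blurred representation.* Put $r=\sqrt{2\log(5n)}$ and $\sigma_j=\eta(t_j/4)^{1/p}/r$. Let $\mu_j$ be the product of $N(0,\sigma_j^2I)$ and the uniform measure on $\mathcal B$. For a record $x=(v,b)$ and a standard Gaussian vector $g$, the law of $(v+\sigma_jg,b)$ has $\mu_j$-density
$$|\mathcal B|\exp\Big(\frac{\|v\|^2}{2\sigma_j^2}+\frac{\langle g,v\rangle}{\sigma_j}\Big)$$
at the point $(v+\sigma_jg,b)$. Let $\rho_x$ be this density, set to zero where $\langle g,v\rangle>r$. As $\sigma_jr\le1$, we may take $R=\log|\mathcal B|+2/\sigma_j^2$.

For layer $j$, use whichever of the blurred and exact representations has the smaller parameter $R_j$. This choice is public. Using $\min\{A,B\}\le A^{1-p/2}B^{p/2}$,

$$R_j-\log|\mathcal B|\le64\log(5n)\min\{d,\ \eta^{-2}t_j^{-2/p}\}\le\frac{64\log(5n)\,d^{1-p/2}}{\eta^p\,t_j}. \tag{4}$$

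*Bias.* Fix $x$ and $q$, and let $u=J_q(\ell_x)$. We claim that

$$\Big|t_j\int f_{q,j}\rho_x\,d\mu_j-T_j(u)\Big|\le3\eta u\,\mathbf 1[t_j/2<u<4t_j]+\frac{t_j}n. \tag{5}$$

For the exact representation, the corresponding left side is zero. For the blurred one, consider the event that $|\langle g,y\rangle|$, $|\langle g,y'\rangle|$ and $\langle g,v\rangle$ are all at most $r$. Its complement has probability at most $5e^{-r^2/2}=1/n$ and contributes at most $t_j/n$.

On the event, Lemma 5.2 shows that the gap $u'$ of the blurred record satisfies $|u'-u|\le\eta u+\eta t_j$. There are three cases.

- If $u\le t_j/2$, then $u'\le t_j$ and $T_j(u')=T_j(u)=0$.
- If $u\ge4t_j$, then $u'\ge2t_j$ and $T_j(u')=T_j(u)=t_j$.
- Otherwise $t_j<2u$, and $|T_j(u')-T_j(u)|\le|u'-u|\le3\eta u$.

This proves (5). Its indicator is nonzero for at most three values of $j$. Summing over layers and records, $W_q=\sum_jt_jf_{q,j}(D)$ satisfies
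$$|W_q-J_q(L_D)|\le9\eta J_q(L_D)+2.$$

*Release.* For each $j$, apply Lemma 4.1 to $\{f_{q,j}\}_{q\in\mathcal Q}$ with parameters $\varepsilon/(2m)$, $\beta/(2m)$ and $\xi=\eta$. Output $\hat J_q=\sum_jt_j\hat f_{q,j}$. This is $(\varepsilon/2)$-DP. With probability at least $1-\beta/2$, all $q\in\mathcal Q$ satisfy $|\hat J_q-W_q|\le\eta W_q+\tau_1$, where by (4)
$$\tau_1=O\Big(\frac{m\log(2m|\mathcal Q|/\beta)}{\varepsilon\eta}\sum_jt_j(R_j+\log n)\Big)=\tilde O\Big(\frac{d^{2-p/2}}{\varepsilon\eta^{1+p}}\Big).$$
Hence $|\hat J_q-J_q(L_D)|\le11\eta J_q(L_D)+\tau_1+3$. Since $11\eta=\zeta/24$, Theorem 3.2 and Corollary 2.4 finish the proof. □

## 6 LOWER BOUNDS

The lower bounds hold under a weaker requirement than Definition 2.2. Say that a mechanism has *weak slack $\alpha$* if it meets that definition at level $1/2$ on every dataset with a unique minimizer. Its output need not be convex.

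### 6.1 A Packing Lemma

We use a packing argument in the style of Hardt and Talwar [11], with one extra step. A few records can turn any tied minimizer into the unique one, so a private confidence set must contain many of the ties. A *null record* is one whose loss is identically zero.

**Lemma 6.1.** *Let $n\ge r+s$, and let $D_1,\dots,D_K$ each have at most $s$ non-null records, listed first. Let $Y_1,\dots,Y_K\subset\mathcal Y$ be finite and nonempty, and put $\theta=e^{-\varepsilon r}/4$. Suppose that:*

1. *Each $y\in Y_i$ can be made the unique minimizer by replacing $r$ null records of $D_i$ with records whose total loss is everywhere at most 1.*
2. *For $i\ne j$, less than a $\theta$ fraction of $Y_i$ satisfies $E_{D_j}\le\alpha+1$.*

*If an $\varepsilon$-DP mechanism has weak slack $\alpha$, then $K\le4e^{\varepsilon(r+s)}$.*

*Proof.* Replace the output $C$ by its intersection with the finite set $\bigcup_iY_i$. Let $G_i=\{E_{D_i}\le\alpha+1\}$. The replacement in condition 1 changes excess losses by at most 1. By group privacy, on input $D_i$,
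$$\Pr[y\in C\subseteq G_i]\ge e^{-\varepsilon r}/2=2\theta\qquad\text{for every }y\in Y_i.$$
So the $[0,1]$-valued variable $\mathbf 1[C\subseteq G_i]\cdot|C\cap Y_i|/|Y_i|$ has mean at least $2\theta$. The event $\Omega_i$ that it is at least $\theta$ therefore has probability at least $\theta$ on $D_i$, and at least $\theta e^{-\varepsilon s}$ on $D_1$. By condition 2, the events $\Omega_i$ are disjoint. Thus $K\theta e^{-\varepsilon s}\le1$. □

**Lemma 6.2.** *There is a constant $c_1\in(0,1)$ with the following property. For all sufficiently large $m$ and all $k\ge1$, there are at least $e^{c_1mk}$ tuples $S=(S_1,\dots,S_k)$ of nonempty subsets of $[m]$ such that, for any two distinct tuples $S,S'$ and a uniform $z\in\prod_jS_j$,*
$$\Pr\big[z_j\in S_j'\text{ for at least }k/2\text{ indices }j\big]<(4e)^{-k}.$$

*Proof.* Let $m'=\lfloor m/2000\rfloor$ and embed $[m']\times[2000]$ in $[m]$. Take each $S_j$ to be the graph of a function $[m']\to[2000]$. A tuple is then a word of length $N=m'k$.

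Put $\vartheta=1/1000$. By Hoeffding's inequality, at most a fraction $e^{-2N/2000^2}$ of all words agree with a given word in more than $\vartheta N$ positions. Greedy selection gives $e^{\Omega(mk)}$ words, any two of which agree in at most $\vartheta N$ positions.

For two such words, the events $z_j\in S_j'$ are independent, and their probabilities $\pi_j$ have average at most $\vartheta$. Let $X$ count how many occur. Markov's inequality for $\vartheta^{-X}$ and the AM–GM inequality give
$$\Pr[X\ge k/2]\le\vartheta^{k/2}\prod_j(1+\pi_j/\vartheta)\le(2\sqrt\vartheta)^k<(4e)^{-k}.\qquad\square$$

### 6.2 General Convex Losses

**Theorem 6.3.** *Let $d\ge2$, let $m$ exceed an absolute constant, and let $n\ge dm/\varepsilon$. There are $m^2$-regular losses with $|\mathcal X|\le d\,2^m$ for which every $\varepsilon$-DP mechanism has weak slack $\Omega(dm/\varepsilon)$. For $m\ge\log d$, this is $\Omega(d\log|\mathcal X|/\varepsilon)$.*

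*Proof.* Let $k=\lfloor d/2\rfloor$. A point of $\mathcal Y$ consists of $k$ points $y_1,\dots,y_k$ of the unit disk and, if $d$ is odd, a coordinate $y_0\in[-1,1]$. Set $y_0=0$ if $d$ is even. The norm is the largest Euclidean norm of a block.

Let $e_1,\dots,e_m$ be equally spaced on the unit circle, and let $c=\cos(2\pi/m)$. For $j\in[k]$ there are two kinds of records:
$$\ell_{j,T}(y)=\max_{i\notin T}\frac{(\langle e_i,y_j\rangle-c)_+}{1-c}\quad(T\subseteq[m]),\qquad\ell'_{j,i}(y)=\frac{\|y_j-e_i\|+|y_0|}{3k}\quad(i\in[m]).$$
An empty maximum is zero, which provides null records. All losses are convex, $[0,1]$-valued and $m^2$-Lipschitz. When $y_j=e_i$, we have $\ell_{j,T}(y)=\mathbf 1[i\notin T]$.

Let $w=\lfloor c_1m/(2\varepsilon)\rfloor$. For each tuple $S$ of Lemma 6.2, let $D_S$ contain $w$ copies of each record $(j,S_j)$, padded with null records. Let $Y_S$ consist of the points with $y_0=0$ and $y_j=e_{z_j}$, for $z\in\prod_jS_j$. These points have zero loss. Adding the $k$ records $\ell'_{j,z_j}$ makes any one of them the unique minimizer, so condition 1 of Lemma 6.1 holds with $r=k$ and $s=wk$.

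The excess loss of such a point on $D_{S'}$ is $w\,|\{j:z_j\notin S_j'\}|$. If $\alpha+1\le wk/2$, then condition 2 follows from Lemma 6.2, because $(4e)^{-k}\le e^{-\varepsilon k}/4$. We would then have
$$c_1mk\le\log4+\varepsilon(w+1)k\le\log4+k+c_1mk/2,$$
which fails for large $m$. Hence $\alpha>wk/2-1=\Omega(dm/\varepsilon)$. □

**Remark.** For $d=2$, EM finds a point with excess $O(\log(nm)/\varepsilon)$ on these instances, while confidence sets need slack $\Omega(m/\varepsilon)$. So the match between the two tasks that [19] proves on the line fails in the plane, even for concave utilities.

### 6.3 Generalized Linear Models

**Theorem 6.4.** *Let $1\le p\le2$, let $d$ exceed an absolute constant, and let $n\ge d^2/\varepsilon$. Let $\mathcal Y$ be the unit ball and $\phi_b(t)=|t-b|^p/4$ for $b\in\{0,1\}$. This model is $p$-smooth, and every $\varepsilon$-DP mechanism for it has weak slack $\Omega(d^{2-p/2}/\varepsilon)$.*

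*Proof.* Smoothness follows from $\phi_b'(t)=\frac p4\,\mathrm{sgn}(t-b)|t-b|^{p-1}$. The record $(0,0)$ is null.

Let $k=\lfloor d/2\rfloor$. A *frame* is a list $g_1,\dots,g_k$ of independent standard Gaussian vectors, conditioned on all having norm at most $2\sqrt d$. For large $d$ this condition has probability at least $1/2$. To each frame attach a set of $k$ orthonormal vectors orthogonal to all its members. Say that a unit vector $y$ *fits* a frame if fewer than $k/2$ indices $a$ have $|\langle g_a,y\rangle|\ge1/2$.

Fix any $k$ orthonormal vectors. Before conditioning, their inner products with the $g_a$ are independent standard normals, each of absolute value at least $1/2$ with probability above $0.6$. By Hoeffding's inequality, each vector fits with probability at most $e^{-k/50}$, independently of the others. So, after conditioning, at least $k/11$ of them fit with probability at most $2\cdot2^ke^{-k^2/550}$.

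Draw $K=\lfloor e^{k^2/1500}\rfloor$ independent frames, with attached sets $Y_1,\dots,Y_K$. For large $d$, a union bound over pairs gives an outcome in which, for all $i\ne j$, fewer than $k/11$ vectors of $Y_i$ fit frame $j$. Fix this outcome.

Let $w=\lfloor k/(3000\varepsilon)\rfloor$. Let $D_i$ contain $w$ copies of $(g_a/(2\sqrt d),0)$ for each member $g_a$ of frame $i$, padded with null records. Every $y\in Y_i$ has zero loss on $D_i$. The loss of the record $(y,1)$ vanishes only at $y$, so condition 1 of Lemma 6.1 holds with $r=1$ and $s=wk$.

If $y$ does not fit frame $j$, then
$$E_{D_j}(y)\ge w\cdot\frac k2\cdot\frac14\Big(\frac1{4\sqrt d}\Big)^p\ge\frac{wk}{128\,d^{p/2}}.$$
Suppose $\alpha+1$ is smaller than the right side. Then condition 2 holds, since $1/11<e^{-1}/4$. Lemma 6.1 gives $\log K\le\log4+1+k^2/3000$, which fails for large $d$. Hence $\alpha\ge wk/(128d^{p/2})-1=\Omega(d^{2-p/2}/\varepsilon)$. □

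### 6.4 Convexity Cannot Be Dropped

**Theorem 6.5.** *Let $\varepsilon$ be below an absolute constant and $\varepsilon n$ above one. There are non-convex, $n$-Lipschitz, $[0,1]$-valued losses on a subinterval of $[0,1]$, with $|\mathcal X|=O(n^2)$, for which every $\varepsilon$-DP mechanism has weak slack $\Omega(\sqrt{n/\varepsilon})$.*

*Proof.* Let $m$ be the largest power of two not exceeding $\varepsilon n$, let $H$ be an $m\times m$ Hadamard matrix, and let $\mathcal Y=[1/m,1]$. For $a\in[m]$ and each multiple $t$ of $1/m$ in $[-1,1]$, include a record $(a,t)$. Its loss is $(1+tH_{ai})/2$ at $i/m$ and is linear between these points. Also include a null record and the losses $|y-i/m|$, $i\in[m]$.

Take the sets $S$ from Lemma 6.2 with $k=1$. Put $z_a=\sum_{i\notin S}H_{ai}$. By orthogonality and Cauchy–Schwarz,
$$\sum_az_aH_{ai}=m\,\mathbf 1[i\notin S],\qquad\sum_a|z_a|\le m^{3/2}.$$
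Let $w=\lfloor c_1\sqrt m/(4\varepsilon)\rfloor$. Write each $wz_a/m$ as a sum of at most $w|z_a|/m+1$ admissible values $t$, and let $D_S$ consist of the corresponding records $(a,t)$, padded with null records. It has at most $w\sqrt m+m\le n-1$ non-null records, and
$$E_{D_S}(i/m)=\tfrac w2\,\mathbf 1[i\notin S].$$

With $Y_S=\{i/m:i\in S\}$, condition 1 of Lemma 6.1 holds with $r=1$, using the losses $|y-i/m|$. If $\alpha+1<w/2$, condition 2 holds too, and
$$c_1m\le\log4+\varepsilon(w\sqrt m+m+1).$$
This fails for $\varepsilon\le c_1/4$ and large $m$. Hence $\alpha\ge w/2-1=\Omega(\sqrt{n/\varepsilon})$. □

## 7 CONCLUSION AND FUTURE WORK

For sums of bounded convex Lipschitz losses, over a finite universe or of generalized linear form, private confidence sets need slack only polylogarithmic in $n$. We have determined the worst-case dependence on the dimension in both cases, up to logarithmic factors.

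The main limitation is running time: ConvexProxy searches over datasets, and RelativeRelease samples from a distribution for which we have no efficient sampler. Polynomial-time mechanisms for regression or $s$–$t$ cuts would be the natural next step. We have also not determined the optimal logarithmic factors, the optimal dependence on $\zeta$, or the optimal slack under approximate DP.
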